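# Optimal Minimum Support Thresholds for Bayesian Or's of And's

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how frequent a pattern must be in order to appear in a maximum a posteriori (MAP) Bayesian Or's of And's classifier. Suppose that each pattern lowers the log prior by $r$ and that there are $N$ observations. Known bounds guarantee a support of about $r/\log N$, so they weaken as the data set grows. We give the exact worst-case threshold for both the Beta-Binomial and the Poisson prior, with data sets that attain it. It exceeds the known bounds by a factor of up to order $\log N$. We then remove the dependence on $N$ for independent noisy labels. Once $r$ is a large enough multiple of the logarithm of the number of candidate patterns, the threshold is essentially $r/D$, where $D$ is a Kullback–Leibler divergence determined by the noise. The model need not be well specified, and the constant $D$ is best possible.

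## 1 Introduction

Our aim is to find the largest minimum support at which patterns can be mined without losing an optimal classifier. A *literal* specifies the value of one attribute, and a *pattern* is a conjunction of literals, whose number is its *length*. A *pattern set* predicts the positive class on the observations that at least one of its patterns covers. The *support* of a pattern is the number of observations it covers.

The Bayesian Or's of And's (BOA) model of Wang et al. [1] selects a pattern set by maximizing a posterior. Their main guarantee [1, Theorems 3 and 4] justifies searching over frequent patterns only. If deleting a pattern multiplies the prior by at least $e^r$, it permits the minimum support

$$
\frac{r}{\log(1/\Upsilon)},\qquad 
\frac1\Upsilon=\frac{N_++\alpha_+-1}{N_++\alpha_++\beta_+-1}\cdot\frac{N_-+\alpha_-+\beta_-}{\beta_-}. \tag{1}
$$

Here $N_\pm$ are the class sizes and $\alpha_\pm,\beta_\pm$ are likelihood parameters. The denominator grows like $\log N_-$, so the guarantee requires a data set that is small relative to the strength of the prior.

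We improve this in two ways. First, we replace (1) by the exact worst-case threshold (Theorems 1–3). Second, we show that label noise removes the restriction on the size of the data set, and we find the sharp constant (Theorem 4). The table compares the guaranteed supports for classes of comparable size, fixed likelihood parameters and large $N$. Its last column assumes that $r$ is a large multiple of $\log(2n)$, where $n$ is the number of candidate patterns.

| Prior strength | Bound (1) | All data sets | Noisy labels |
|---|---|---|---|
| $r$ fixed | $1$ | $1$ | $r/(D+\varepsilon)$ |
| $r=N^\gamma$, $0<\gamma<1$ | $\sim r/\log N$ | $\sim r/((1-\gamma)\log N)$ | $r/(D+\varepsilon)$ |
| $r=cN$ | $\sim cN/\log N$ | $\Omega(N)$ | $r/(D+\varepsilon)$ |

We also bound the cost of mining above the safe threshold (Theorem 5), and we show that (1) can fail without an additional hypothesis (Section 5).

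## 2 Related Work

The closest work is [1] and its journal version [2], which improves $r$ during the search by updating a bound on the number of patterns. Wang [3, Lemma 1 and Theorem 4.1] carries the argument over to multi-value rule sets. These bounds charge the same likelihood factor $1/\Upsilon$ to every observation that a pattern covers. We borrow their idea of comparing a MAP solution with its subsets and with the empty set. Our gain comes from the likelihood side of that comparison, so it can be combined with their updated size bounds.

Minimum support bounds are also known for objectives that add a size penalty to the number of errors, both for pattern sets [4] and for rule lists [5]. There each observation has a fixed value, whereas in BOA its value depends on how all the others are classified. Counting only the observations for which a rule is responsible, as we do, appears in [5]. The use of convexity to bound a score by its value on patterns that cover a single class is familiar from Morishita and Sese [6].

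Our analysis of noisy labels uses a union bound organized by model size, as in Occam's razor arguments [7]. The constant $D$ is the one suggested by the Chernoff–Stein lemma [8]. A union bound over models is not enough here, because a large model can have far more variants than the labels under one small pattern can control. We handle this with a leave-out argument that hides all labels covered by that pattern.

## 3 The BOA Model

The data set $S$ has $N=N_++N_-$ observations, with $N_+$ positive and $N_-$ negative labels. There are $J$ attributes, and attribute $j$ takes $K_j$ values. The *pool* $\mathcal A$ is any finite set of $n$ candidate patterns. We write $\mathrm{supp}^+(a)$ and $\mathrm{supp}^-(a)$ for the numbers of positive and negative observations covered by $a$, and $\mathrm{supp}(a)$ for their sum. A MAP pattern set is any minimizer over $A\subseteq\mathcal A$ of

$$E_S(A)=-\log\pi(A)-\log P(S|A).$$

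The prior $\pi$ and the likelihood are those of [1]. Logarithms are natural and $B$ is the Beta function.

### 3.1 Prior

**Beta-Binomial prior.** Let the pool contain $n_l$ patterns of length $l$, of which $A$ uses $M_l$. For positive integers $\alpha_l<\beta_l$,

$$\pi(A)\propto\prod_l\pi_l(M_l),\qquad \pi_l(M)=B(M+\alpha_l,\;n_l-M+\beta_l).$$

For $1\le M\le n_l$ we have

$$
R_l(M):=\frac{\pi_l(M-1)}{\pi_l(M)}=\frac{n_l-M+\beta_l}{M-1+\alpha_l},\qquad
\frac{\pi_l(0)}{\pi_l(M)}=\prod_{i=0}^{M-1}\frac{n_l-M+\beta_l+i}{\alpha_l+i}>1. \tag{2}
$$

The ratio $R_l(M)$ decreases in $M$.

**Poisson prior.** For $\lambda_M,\lambda_L>0$,

$$
\pi(A)\propto\frac1{|A|!}\prod_{a\in A}\frac1{R_a},\qquad
R_a=\frac{e^{\lambda_L}J!}{\lambda_M\lambda_L^{\,l}(J-l)!}\prod_{j\text{ used by }a}K_j ,
$$

where $l$ is the length of $a$. Deleting $a$ from $A$ multiplies the prior by $|A|R_a$.

### 3.2 Likelihood

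A covered observation is positive with probability $\rho_+$, and an uncovered one is negative with probability $\rho_-$. These have independent $\mathrm{Beta}(\alpha_\pm,\beta_\pm)$ priors with $\alpha_\pm,\beta_\pm\ge1$. If $A$ covers $t$ positives and $f$ negatives, then $P(S|A)$ equals

$$
\ell(t,f)=\frac{B(t+\alpha_+,\,f+\beta_+)}{B(\alpha_+,\beta_+)}\cdot\frac{B(N_--f+\alpha_-,\,N_+-t+\beta_-)}{B(\alpha_-,\beta_-)} .
$$

The posterior means of $\rho_\pm$ given $A$ are

$$\hat\rho_+=\frac{t+\alpha_+}{t+f+\alpha_++\beta_+},\qquad \hat\rho_-=\frac{N_--f+\alpha_-}{N-t-f+\alpha_-+\beta_-}.$$

We call $A$ *upright* if $\hat\rho_+\ge1-\hat\rho_-$, and *inverted* otherwise. Upright sets are the intended ones, since they regard a covered observation as at least as likely to be positive as an uncovered one.

For integers $0\le s\le N_+$, define

$$
g_+(s)=\frac{\ell(N_+,0)}{\ell(N_+-s,0)}=\prod_{i=1}^s\frac{N_+-i+\alpha_+}{N_+-i+\alpha_++\beta_+}\left(1+\frac{N_-+\alpha_-}{\beta_-+i-1}\right), \tag{3}
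$$

and let $G_+(s)=\max_{0\le u\le s}g_+(u)$. The factors in (3) strictly decrease in $i$, and the first is $1/\Upsilon$. Hence $g_+$ is unimodal, and $g_+(s)<\Upsilon^{-s}$ for $s\ge2$.

The objective is unchanged if we exchange the two labels together with $\alpha_+\leftrightarrow\beta_+$ and $\alpha_-\leftrightarrow\beta_-$. This *reflection* turns inverted sets into upright ones. We write $g_-$, $C_l^-$ and $C_a^-$ for the reflections of $g_+$ and of the thresholds $C_l^+$ and $C_a^+$ defined below.

## 4 Guarantees on the Support of MAP Patterns

We first treat arbitrary data and then noisy labels. Appendix A contains the proofs.

### 4.1 Exact thresholds for arbitrary data

For the Beta-Binomial prior, the cost of a pattern depends on how many others are used, so we bound size and support together. Consider integers $0\le s_1\le\dots\le s_M$ with $1\le M\le n_l$ and $\sum_i s_i\le N_+$. Call this sequence *admissible* if

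$$
\frac{\pi_l(0)}{\pi_l(M)}\le g_+(N_+)
\quad\text{and}\quad
\frac{\pi_l(M-k)}{\pi_l(M)}\le G_+(s_1+\dots+s_k)\ \text{ for }k=1,\dots,M. \tag{4}
$$

Let $C_l^+$ be the least first term of an admissible sequence. Throughout, the minimum of an empty set is $\infty$.

**Theorem 1.** *Let $A^*$ be a MAP set under the Beta-Binomial prior, and let $a\in A^*$ have length $l$. If $A^*$ is upright, then $\mathrm{supp}^+(a)\ge C_l^+$. If it is inverted, then $\mathrm{supp}^-(a)\ge C_l^-$.*

The threshold is easy to compute. For given $s_1$ and $M\ge2$ with $Ms_1\le N_+$, it suffices to test the sequence that splits $N_+-s_1$ as evenly as possible among the other terms, since this maximizes every partial sum. A known upper bound $m_l$ on the number of length-$l$ patterns in $A^*$, such as the one in [2], may be imposed as the extra restriction $M\le m_l$.

For the Poisson prior, each pattern has its own threshold:

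$$
C_a^+=\min\left\{s\in\{0,\dots,N_+\}:\ g_+(s)\ge2R_a\ \text{ or }\ \frac{\ell(s,0)}{\ell(0,0)}\ge R_a\right\}. \tag{5}
$$

**Theorem 2.** *Let $A^*$ be a MAP set under the Poisson prior, and let $a\in A^*$. If $A^*$ is upright, then $\mathrm{supp}^+(a)\ge C_a^+$. If it is inverted, then $\mathrm{supp}^-(a)\ge C_a^-$.*

Thus, under either prior, restricting the search to patterns whose support is at least $\min(C^+,C^-)$ leaves the set of MAP solutions unchanged. The proofs show more: the bounds hold even if we count only observations that no other pattern of $A^*$ covers.

**Theorem 3.** *Fix the class sizes and the model parameters.*

*(i) For the Beta-Binomial prior, fix the pool sizes, and suppose that $n_l\ge2$ and $\pi_l(0)/\pi_l(2)\le g_+(N_+)$. There are a data set and a pool of these sizes for which an upright MAP set contains a pattern of length $l$ and support exactly $C_l^+$.*

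*(ii) For the Poisson prior with all $K_j\ge3$, suppose that $R_a>1$ and $2R_a^2\le g_+(N_+)$. There are a data set with these class sizes and a pool for which an upright MAP set contains $a$, and $\mathrm{supp}(a)=C_a^+$.*

*The reflected statements hold for $C_l^-$ and $C_a^-$.*

The conditions involving $g_+(N_+)$ say only that a perfect classifier with two patterns would score at least as well as the empty set. Under the hypotheses of the theorem, a larger threshold must use more information about the data than the class sizes and pool sizes.

The following closed form shows the size of the improvement.

**Corollary 1.** *Let $A^*$ be an upright MAP set, let $a\in A^*$, and suppose $\pi(A^*\setminus\{a\})\ge e^r\pi(A^*)$ with $r>0$. Then*

$$
\mathrm{supp}^+(a)\ \ge\ \min\{s:g_+(s)\ge e^r\}\ \ge\ \frac r{h+\log(2h)},\qquad h=1+\log\left(1+\frac{N_-+\alpha_-}r\right).
$$

Since $g_+(s)\le\Upsilon^{-s}$, the middle expression is never smaller than (1). The right side replaces $\log N_-$ by roughly $\log(N_-/r)$. To certify a minimum support that is a small fixed percentage of the data, it now suffices to have $r$ of order $N$. Bound (1) needs order $N\log N$.

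### 4.2 A threshold independent of the sample size

The extremal data sets of Theorem 3 have patterns that cover only one class. With noisy labels a much larger threshold is safe.

Put $r_a=\log R_l(n_l)$ for a pattern of length $l$ under the Beta-Binomial prior, and $r_a=\log R_a$ under the Poisson prior. In both cases

$$\pi(A\setminus\{a\})\ge e^{r_a}\pi(A)\qquad\text{for all }A\ni a. \tag{6}$$

Using $R_l(n_l)$ in place of any other $R_l(M)$ lowers $r_a$ by at most $2\log n$. For $0<\eta_0<\eta_1<1$, let

$$
\mathrm{KL}(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},\qquad D=\max\{\mathrm{KL}(\eta_1\|\eta_0),\,\mathrm{KL}(\eta_0\|\eta_1)\}.
$$

**Theorem 4.** *Fix the attribute vectors, the pool and either prior, and put $r=\min_a r_a$. Let the labels be independent, with $\eta_0\le\Pr(y_i=1)\le\eta_1$ for every $i$. Let $0<\varepsilon<\min(D,1)$.*

*(i) There is a constant $\kappa$, depending only on $\varepsilon,\eta_0,\eta_1,\alpha_\pm,\beta_\pm$, with the following property. If $r\ge\kappa\log(2n)$, then with probability at least $1-e^{-r/\kappa}$, every pattern $a$ in every MAP set satisfies*

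$$\mathrm{supp}(a)\ge\frac{r_a}{D+\varepsilon}.$$

*(ii) The constant $D$ cannot be lowered. For either prior on a suitable two-pattern pool, and all sufficiently large $r$, there are such instances with arbitrarily large $N$ in which, with probability at least $1-\varepsilon$, the MAP set contains a pattern $a$ with $\mathrm{supp}(a)\le r_a/(D-\varepsilon)$.*

Nothing in part (i) depends on $N$. The attribute vectors are arbitrary, and the label probabilities need not come from a pattern set. The pool must be chosen without looking at the labels; it may consist, for instance, of all patterns up to a given length. The condition on $r$ excludes only priors for which $r/D$ is $O(\log(2n))$.

As an illustration, take any deterministic labeling and flip each label with probability $0.3$. Then $D=0.4\log(7/3)$, and for large $r$ the threshold is about $2.95\,r$. With $10^4$ negative observations and uniform likelihood priors, (1) gives about $0.11\,r$.

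### 4.3 Mining above the threshold

A user with a weak prior may wish to mine at a higher support than is provably safe. The resulting loss per observation has a bound that does not grow with $N$.

**Theorem 5.** *Let $A^*$ be an upright MAP set. Suppose that deleting a pattern from any subset of $A^*$ multiplies the prior by at least $e^r$, where $r>0$. For $C\ge1$, let $A'$ consist of the patterns of $A^*$ with positive support greater than $C$. Then*

$$E_S(A')-E_S(A^*)\le(N_-+\alpha_-)\log\frac1{1-e^{-r/C}} .$$

One may take $e^r=\min_l R_l(m_l)$, with $m_l$ as above, or $e^r=\min_aR_a$, whenever this exceeds $1$.

## 5 An Inverted MAP Solution

The proof of (1) in [1] assumes that deleting a pattern is most costly when the pattern covers only positives. This can fail for inverted sets, and then so can the bound.

Take one attribute with values $0,1,2$. Value $0$ occurs in one positive and two negative observations. Values $1$ and $2$ each occur in $500$ positives. The pool consists of the three corresponding literals $a_0,a_1,a_2$, all of which would be mined from the positive class. Use the Beta-Binomial prior with $\alpha_1=1$ and $\beta_1=10^4$, and let $\alpha_\pm=\beta_\pm=1$. Then

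$$
P(S|\emptyset)=\frac2{1002\cdot1003\cdot1004},\qquad P(S|\{a_0\})=\frac1{12012},
$$

$$
P(S|\{a_1\})=P(S|\{a_2\})=\frac2{501\cdot502\cdot503\cdot504}.
$$

Complementary subsets of the pool have equal likelihoods, and the prior strictly decreases with size. Moreover,

$$P(S|\{a_0\})/P(S|\emptyset)>42000>10002=R_1(1).$$

So $\{a_0\}$ is the unique MAP set, and its pattern has support $3$.

The size bound of [1, Theorem 2] is $m_1=\log(504513012)/\log(3334)<3$. Thus [1, Theorem 3] applies with $e^r>10^4/3>4^5$ and $1<1/\Upsilon<4$, and it permits a minimum support of $5$. Theorem 1 gives the correct requirement $\mathrm{supp}^-(a_0)\ge C_1^-=2$. By Corollary 1, (1) is valid whenever the MAP set is upright.

## 6 Conclusion

We found the exact worst-case minimum support for both BOA priors. For noisy labels we found a threshold with a sharp constant and no dependence on the sample size. In that setting the prior has to be strong only relative to the number of candidate patterns. We have not optimized the constant $\kappa$, and the sharp threshold under noise remains open when $r$ is comparable to $\log n$.

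## A Proofs

In Theorems 1–3 we prove the upright case; the other follows by reflection. The worst-case bounds rest on one lemma.

**Lemma 1.** *Let $A$ be upright and cover $t$ positives. Let $A'\subseteq A$ cover $t-u$ positives. Then*

$$P(S|A)\le g_+(u)\,P(S|A'), \tag{7}$$

$$P(S|A)\le\ell(t,0)\le\max\{1,g_+(N_+)\}\,P(S|\emptyset). \tag{8}$$

**Proof (of Lemma 1).** The identity $B(x+1,y)/B(x,y)=x/(x+y)$ gives

$$
\frac{\ell(t,f)}{\ell(t-1,f)}=\left(1+\frac{N_--f+\alpha_-}{N_+-t+\beta_-}\right)\Big/\left(1+\frac{f+\beta_+}{t-1+\alpha_+}\right), \tag{9}
$$

$$
\frac{\ell(t,f)}{\ell(t,f-1)}=\left(1+\frac{N_+-t+\beta_-}{N_--f+\alpha_-}\right)\Big/\left(1+\frac{t+\alpha_+}{f-1+\beta_+}\right). \tag{10}
$$

Ratio (9) increases in $t$ and decreases in $f$. Ratio (10) increases in $f$.

Let $A$ and $A'$ cover $f$ and $f'\le f$ negatives. If $f\ge1$, ratio (10) at $(t,f)$ is less than $(1-\hat\rho_+)/\hat\rho_-\le1$, and so it is less than $1$ at all smaller values of $f$. Therefore

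$$\ell(t,f)\le\ell(t,f')\le\ell(t,0).$$

By the monotonicity of (9),

$$
\frac{\ell(t,f')}{\ell(t-u,f')}=\prod_{i=1}^u\frac{\ell(t-i+1,f')}{\ell(t-i,f')}\le\prod_{i=1}^u\frac{\ell(N_+-i+1,0)}{\ell(N_+-i,0)}=g_+(u).
$$

This proves (7). The same monotonicity shows that $\ell(\cdot,0)$ is log-convex. Hence $\ell(t,0)\le\max\{\ell(0,0),\ell(N_+,0)\}$, which proves (8). ∎

**Proof (of Theorem 1).** Assign each covered positive observation to one pattern of $A^*$ that covers it, using $a$ only when there is no other choice. Let $s_1\le\dots\le s_M$ be the numbers assigned to the patterns of length $l$. Their sum is at most $N_+$, and at least $s_1$ positives are covered by $a$ alone. It suffices to show that the sequence is admissible.

**Step 1: Compare with the empty set.** By (2), the optimality of $A^*$, and (8),

$$
1<\frac{\pi_l(0)}{\pi_l(M)}\le\frac{\pi(\emptyset)}{\pi(A^*)}\le\frac{P(S|A^*)}{P(S|\emptyset)}\le\max\{1,g_+(N_+)\}.
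$$

This gives the first condition in (4).

**Step 2: Delete $k$ patterns.** Let $A'$ be $A^*$ without the patterns corresponding to $s_1,\dots,s_k$. A positive that becomes uncovered was assigned to a deleted pattern, so there are at most $s_1+\dots+s_k$ of them. By optimality and (7),

$$
\frac{\pi_l(M-k)}{\pi_l(M)}=\frac{\pi(A')}{\pi(A^*)}\le\frac{P(S|A^*)}{P(S|A')}\le G_+(s_1+\dots+s_k).\qquad∎
$$

**Proof (of Theorem 2).** Let $u$ be the number of positives covered by $a$ and by no other pattern of $A^*$. If $|A^*|\ge2$, comparison with $A^*\setminus\{a\}$ and (7) give $g_+(u)\ge|A^*|R_a\ge2R_a$. If $A^*=\{a\}$, comparison with $\emptyset$ and (8) give $\ell(u,0)/\ell(0,0)\ge R_a$. In both cases $u\ge C_a^+$. ∎

**Proof (of Theorem 3).** Steps 1–3 construct the example for (i), and Step 4 the example for (ii).

**Step 1: Choose block sizes.** Since $R_l(2)\ge1$, the hypothesis makes the one-term sequence $(N_+)$ admissible. So $C=C_l^+$ is finite. Take an admissible sequence with $s_1=C$.

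If $M\ge2$, enlarge $s_M$ until the sum is $N_+$. This preserves (4). If $M=1$, replace the sequence by $(C,N_+-C)$. This pair satisfies (4), because $R_l(2)\le R_l(1)\le G_+(C)$ and $\pi_l(0)/\pi_l(2)\le g_+(N_+)$.

In either case we now have a sequence satisfying (4), with $s_1=C$, $s_2\le\dots\le s_M$ and sum $N_+$.

**Step 2: Build the data.** Give each pattern its own binary attributes, and let it require all of them to equal $1$. We can then prescribe freely which observations each pattern covers.

Split the positives into blocks of sizes $s_1,\dots,s_M$. Choose patterns $a_1,\dots,a_M$ of length $l$, and let $a_i$ cover exactly block $i$. Let all remaining patterns of length $l$ cover exactly block 1, and let patterns of other lengths cover nothing. By (2), no MAP set uses a pattern of another length.

**Step 3: Some MAP set uses a pattern for block 1.** Suppose not, and put $A=\{a_1,\dots,a_M\}$. Then a MAP set has the form $A\setminus Z$ with $a_1\in Z\subseteq A$. If $|Z|=k$, the patterns of $Z$ cover $u\ge s_1+\dots+s_k$ positives. By the unimodality of $g_+$, then (4) and (2),

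$$
\frac{P(S|A)}{P(S|A\setminus Z)}=g_+(u)\ge\min\{G_+(u),g_+(N_+)\}\ge\frac{\pi_l(M-k)}{\pi_l(M)}=\frac{\pi(A\setminus Z)}{\pi(A)}.
$$

So $A$ is also a MAP set, a contradiction.

**Step 4: The Poisson prior.** Here $C=C_a^+$ is finite because $g_+(N_+)\ge2R_a$. Choose attribute vectors $x,x',x''$ that differ pairwise in every coordinate, with $x$ satisfying $a$. Let $b$ be the pattern on the same attributes as $a$ that $x'$ satisfies, so that $R_b=R_a$. Use the pool $\{a,b\}$. Place $C$ positives at $x$ and all negatives at $x''$.

If $g_+(C)\ge2R_a$, place the other positives at $x'$. Then $\{a,b\}$ scores at least as well as $\{b\}$. It also scores at least as well as $\emptyset$, because $g_+(N_+)\ge2R_a^2$.

Otherwise $\ell(C,0)/\ell(0,0)\ge R_a$, and we place the other positives at $x''$. Then $\{a\}$ scores at least as well as $\emptyset$, which scores better than $\{b\}$. In both cases some MAP set contains $a$.

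**Step 5: The solutions are upright.** Each MAP set found above is nonempty, so its prior is smaller than $\pi(\emptyset)$ and its likelihood exceeds $P(S|\emptyset)$. It covers no negative. If it had $\hat\rho_+\le1-\hat\rho_-$, the reflection of (7) would bound its likelihood by $g_-(0)P(S|\emptyset)=P(S|\emptyset)$. Hence $\hat\rho_+>1-\hat\rho_-$. ∎

**Proof (of Corollary 1).** The first inequality follows from optimality and (7). For the second, put $\nu=N_-+\alpha_-$. Since $\beta_-\ge1$, (3) gives, for $s\ge1$,

$$
g_+(s)\le\prod_{i=1}^s\left(1+\frac\nu i\right)=\binom{\nu+s}s\le\big(e(1+\nu/s)\big)^s. \tag{11}
$$

Suppose $g_+(s)\ge e^r$. Then $s\ge1$, and $x=r/s$ satisfies $x\le1+\log(1+x\nu/r)$. If $x>1$, this implies $x\le h+\log x\le h+x/2$. So $x\le2h$, and then $x\le h+\log(2h)$. The last inequality also holds if $x\le1$, because $h\ge1$. ∎

**Proof (of Theorem 4(i)).** All constants depend only on $\varepsilon,\eta_0,\eta_1,\alpha_\pm,\beta_\pm$. By taking $\kappa$ large, we may assume that $r$ exceeds any given constant and that $n\le e^{cr}$ for any given constant $c>0$.

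By convexity, $D$ is the maximum of $\mathrm{KL}$ on $[\eta_0,\eta_1]^2$. Choose $\tau,\zeta>0$ such that $I=[\eta_0-\tau,\eta_1+\tau]$ lies in $[\zeta,1-\zeta]$ and

$$\mathrm{KL}(p\|q)+\tau\le D+\varepsilon\qquad\text{for all }p,q\in I. \tag{12}$$

Call a nonempty set of observations *typical* if its fraction of positives lies in $I$. Hoeffding's inequality [9] states that the mean of $m$ independent $[0,1]$-valued variables differs from its expectation by more than $\tau$ with probability at most $2e^{-2\tau^2m}$. So a fixed set $W$ is atypical with probability at most $2e^{-2\tau^2|W|}$.

For a set $W$ with $u$ positives and $v$ negatives, write

$$F_+(W)=\frac{B(u+\alpha_+,v+\beta_+)}{B(\alpha_+,\beta_+)},\qquad F_-(W)=\frac{B(u+\beta_-,v+\alpha_-)}{B(\beta_-,\alpha_-)}.$$

Both are averages of $p^u(1-p)^v$ over a Beta distribution. If $A$ covers $V$ and leaves $U$ uncovered, then $P(S|A)=F_+(V)F_-(U)$. For fixed $A$, the sets $U$ and $V$ do not depend on the labels.

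**Step 1: A nonempty MAP set leaves many observations uncovered.** Let $c_0$ be the mass that $\mathrm{Beta}(\beta_-,\alpha_-)$ gives to $[1/3,2/3]$. Then $P(S|\emptyset)=F_-(S)\ge c_03^{-N}$. By (6), every MAP set $A$ satisfies

$$e^{|A|r}\le\frac{P(S|A)}{P(S|\emptyset)}\le\frac{3^N}{c_0}. \tag{13}$$

If $N<r/2$, this forces $A=\emptyset$ and there is nothing to prove. Assume $N\ge r/2$. Then $S$ is typical except with probability $2e^{-\tau^2r}$.

Suppose $S$ is typical, so that $N_\pm\ge\zeta N$. For fixed $b,b'\ge1$, the ratio $\Gamma(x+b)/\Gamma(x+b')$ is within constant factors of $x^{b-b'}$ on $x\ge1$. Hence $F_+(S)/F_-(S)$ is at most a constant times

$$(N_+/N)^{\alpha_+-\beta_-}(N_-/N)^{\beta_+-\alpha_-},$$

and is therefore bounded by a constant.

If $|U|\le\zeta N/2$, then $V$ contains at least $\zeta N/2$ observations of each class. Add the members of $U$ to $V$ one at a time. Each addition multiplies $F_+$ by at least $(\zeta N/2)/(N+\alpha_++\beta_+)\ge\zeta/4$. Thus

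$$P(S|A)\le F_+(V)\le(4/\zeta)^{|U|}F_+(S).$$

If $|U|>\zeta N/2$, we use $3^N\le3^{2|U|/\zeta}$ in (13) instead. In both cases $\log(P(S|A)/P(S|\emptyset))$ is at most a constant times $|U|+1$. By (13), and since $r$ is large, there is a constant $c_1>0$ such that every nonempty MAP set satisfies

$$|U|\ge c_1|A|r. \tag{14}$$

**Step 2: The uncovered set is typical.** There are at most $n^M$ pattern sets of size $M$. The probability that some nonempty pattern set satisfies (14) and has an atypical uncovered set is therefore at most

$$\sum_{M\ge1}2n^Me^{-2\tau^2c_1Mr}\le4e^{-\tau^2c_1r}.$$

Let $\mathcal E$ be the event that $S$ is typical and that no such pattern set exists. On $\mathcal E$, every nonempty MAP set has a typical uncovered set of size at least $c_1r$.

**Step 3: Bound the contribution of one pattern.** Assume $\mathcal E$. Let $A$ be a MAP set and $a\in A$. Let $W$ be the set of observations covered by $a$ and by no other pattern of $A$. It is nonempty because $r_a>0$. Let it contain $u$ positives and $v$ negatives, and put $\mu=u/|W|$. By optimality and (6),

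$$e^{r_a}\le\frac{F_+(V)}{F_+(V\setminus W)}\cdot\frac{F_-(U)}{F_-(U\cup W)}.$$

The first factor is an average of $p^u(1-p)^v$ over a Beta distribution, so it is at most $\mu^u(1-\mu)^v$.

Let $q\in I$ be the fraction of positives in $U$. The second factor is $1/\mathbb E[X^u(1-X)^v]$, where $X\sim\mathrm{Beta}(q|U|+\beta_-,\,(1-q)|U|+\alpha_-)$. Since $|U|\ge c_1r$ is large,

$$\mathbb E\frac1X=\frac{|U|+\alpha_-+\beta_--1}{q|U|+\beta_--1}\le\frac{e^\tau}q,\qquad\text{and likewise}\qquad\mathbb E\frac1{1-X}\le\frac{e^\tau}{1-q}.$$

Two applications of Jensen's inequality give

$$\log\mathbb E[X^u(1-X)^v]\ge u\,\mathbb E\log X+v\,\mathbb E\log(1-X)\ge u\log q+v\log(1-q)-\tau|W|.$$

Combining the two factors,

$$r_a\le|W|\big(\mathrm{KL}(\mu\|q)+\tau\big). \tag{15}$$

For every $\mu$ we have $\mathrm{KL}(\mu\|q)\le\log(1/\zeta)$. So $|W|\ge c_2r_a$, where $c_2=1/(\log(1/\zeta)+\tau)$. If $W$ is also typical, then (12) and (15) give $|W|\ge r_a/(D+\varepsilon)$.

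**Step 4: Hide the labels under a rare pattern.** This step does not condition on $\mathcal E$. Call $a$ *rare* if $s=\mathrm{supp}(a)<r_a/(D+\varepsilon)$. Fix a rare $a$, and condition on all labels that $a$ does not cover.

Every pattern set containing $a$ covers all $s$ remaining observations. Its objective therefore depends on their labels only through the number $j\in\{0,\dots,s\}$ of positives among them. For each $j$, let $A_j$ minimize the resulting objective among sets containing $a$, with ties broken by a fixed order. Let $W_j$ be the set of observations covered by $a$ and by no other pattern of $A_j$.

The sets $W_0,\dots,W_s$ are determined by the labels on which we conditioned. The labels inside them remain independent, with their original distributions. So the probability that some $W_j$ is atypical and has size at least $c_2r_a$ is at most

$$2(r_a/D+1)\,e^{-2\tau^2c_2r_a}\le e^{-\tau^2c_2r}.$$

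The same bound holds unconditionally. Let $\mathcal E'$ be the event that this happens for no rare pattern. It fails with probability at most $ne^{-\tau^2c_2r}$.

**Step 5: Combine the steps.** Assume $\mathcal E\cap\mathcal E'$, and suppose that some MAP set contains a rare pattern $a$. For the realized value of $j$, the set $A_j$ is then also a MAP set containing $a$. By Step 3, $|W_j|\ge c_2r_a$, so $W_j$ is typical by the definition of $\mathcal E'$. By Step 3 again,

$$\mathrm{supp}(a)\ge|W_j|\ge r_a/(D+\varepsilon),$$

a contradiction. The total failure probability is at most $2e^{-\tau^2r}+4e^{-\tau^2c_1r}+ne^{-\tau^2c_2r}$, which is at most $e^{-r/\kappa}$ for large $\kappa$. ∎

**Proof (of Theorem 4(ii)).** Order $\eta_0,\eta_1$ as $p,q$ so that $\mathrm{KL}(p\|q)=D$. Use one attribute with three values, and let $a,b$ be the literals for two of them. Then $r_a=r_b=r$, and under either prior $\pi(\{b\})/\pi(\{a,b\})\le2e^r$.

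Let $a$ cover $s=\lfloor r/(D-\varepsilon)\rfloor$ observations and let $b$ cover $T$ observations, each positive with probability $p$. Add $T$ observations with the third value, each positive with probability $q$. Keep $r$ fixed and let $T\to\infty$.

Write $H$ for the binary entropy. By the strong law of large numbers and Stirling's formula, $T^{-1}\log P(S|A)$ converges almost surely. The limit is $-H(p)-H(q)$ if $b\in A$, and $-2H((p+q)/2)$ otherwise. The first is strictly larger, so eventually every MAP set contains $b$. Also, almost surely,

$$
\log\frac{P(S|\{a,b\})}{P(S|\{b\})}\longrightarrow\sum_{i\text{ covered by }a}\left(y_i\log\frac pq+(1-y_i)\log\frac{1-p}{1-q}\right).
$$

This sum has mean $sD\ge r+\varepsilon r/(D-\varepsilon)-D$ and variance $O(r)$. By Chebyshev's inequality it exceeds $r+\log2$ with probability $1-O(1/r)$. Taking $r$ large and then $T$ large, $\{a,b\}$ is the unique MAP set with probability at least $1-\varepsilon$. ∎

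**Proof (of Theorem 5).** Put $\nu=N_-+\alpha_-$ and $z=e^{-r/C}$. Suppose that $k$ patterns are deleted and $u$ positives become uncovered, so that $u\le kC$. By (7) and (11),

$$e^{E_S(A')-E_S(A^*)}\le e^{-kr}g_+(u)\le z^u\binom{\nu+u}u .$$

Finally,

$$
z^u\binom{\nu+u}u=z^u\sum_{j=0}^u\binom{\nu+j-1}j\le\sum_{j\ge0}\binom{\nu+j-1}jz^j=(1-z)^{-\nu}.
$$

Taking logarithms completes the proof. ∎
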